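# A Short Convergence Proof for HSVI in Stochastic Games with Public Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Partially observable stochastic games with public observations (PO-POSGs) model zero-sum interactions of unbounded length in which each player hides a private state. Horák and Bošanský (2019) gave a heuristic search value iteration (HSVI) algorithm for these games. Their main theorem says that it terminates with an $\epsilon$-approximation of the value. Their argument rests on the existence of the value, the shape of the value function, and a Bellman equation. We give a proof that needs none of these. We show that (1) every stored vector is the payoff guarantee of a strategy and every trial lowers one bounded sum by a fixed amount, which proves the theorem, (2) the existence and shape of the value follow as consequences, and (3) the Lipschitz envelope, which the original proof assumes but the pseudocode leaves out, cannot be dropped.

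## Introduction

In patrolling and pursuit problems, two opponents act for an indefinite time and neither knows where the other is. PO-POSGs describe such situations when all information about the opponent arrives through public signals. Horák and Bošanský (2019), henceforth HB, solve these games by refining a lower and an upper bound along simulated trials. Their Theorem 3 states that this procedure stops and that its output is within $\epsilon$ of the value.

The original proof begins with a theory of the optimal value function $V^*$. The value is shown to exist by finite-horizon approximation. An analysis of best responses shows that $V^*$ is convex-concave and Lipschitz continuous, which justifies interpolating the bounds. A Bellman equation for $V^*$ justifies updating them. Termination is then obtained by comparing the beliefs visited in trials of equal length.

Our proof uses no property of $V^*$, not even its existence. Each operation of the algorithm corresponds to an operation on strategies: a convex combination is a private lottery, an update puts one stage in front of known strategies, and the envelope reuses a strategy at another belief. Both bounds are therefore achieved by strategies, which makes them correct. For termination, we sum the gap between the bounds over a fixed finite set of beliefs and show that each trial lowers this sum by a constant. The only outside fact needed is linear programming duality, which is already used to define the algorithm. The proof also yields $\epsilon$-optimal strategies.

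One point about the statement needs care. HB explain in their implementation details that their proof requires Lipschitz continuous bounds, obtained by adding vectors that form an envelope. We prove the theorem in this setting, first for an explicit envelope step and then for any other. We also give a four-state game on which the algorithm runs forever if the step is omitted.

## Related Work

HSVI was introduced for POMDPs by Smith and Simmons (2004), where only finitely many beliefs are reachable at each depth. In games, randomized stage strategies reach a continuum of beliefs, and convergence proofs rely on Lipschitz bounds. This holds for one-sided games (Horák, Bošanský, and Pěchouček 2017; Horák et al. 2023) and for general zero-sum POSGs (Buffet et al. 2020; Delage et al. 2022). Like HB, these works develop the structure of $V^*$ and its Bellman equation before analyzing the algorithm.

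Attaching strategies to vectors is a familiar idea in POMDPs. The closest works for games are Horák et al. (2023), who compose strategies to derive their Bellman equation and from whom we adapt the envelope, and Delage et al. (2022), who store strategies with their bounds to extract a solution. We use the idea to replace the theory of $V^*$ altogether. The lottery in Lemma 1 is the state-dependent lottery of Aumann and Maschler (1995), written in behavioral form as in Kuhn (1953).

The one-step estimate in Lemma 3 is the first part of Lemma 2 of HB, which we reprove directly from duality. Monotone sequences of Lipschitz bounds are standard in stochastic programming (Akian, Chancelier, and Tran 2020). Summing them over a finite net is used by Leclère (2026), who credits Domingues et al. (2021).

## POSGs with Public Observations

**Definition 1.** A PO-POSG has two players $i\in\{1,2\}$, where $-i$ is the opponent of $i$. It is given by

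- finite sets $S_i$, $A_i$, $O_i$ of private states, actions and observations,
- observation probabilities $Z_i(o_i|s_{-i}a_{-i})$,
- transition probabilities $T_i(s_i'|s_ia_io_io_{-i})$,
- a reward $R(s_1s_2a_1a_2)$, paid by player 2 to player 1, and a discount factor $\gamma\in[0,1)$,
- an initial joint belief $b^{\mathrm{init}}\in\Delta(S_1)\times\Delta(S_2)$.

We write joint beliefs as $b=(p,q)$, so $p$ and $q$ are the $b_2$ and $b_1$ of HB. The initial states are drawn independently from the two components of $b^{\mathrm{init}}$. In each stage the players act simultaneously, the pair $o=(o_1,o_2)$ is announced, and the states change. The probability of $(o,s_1',s_2')$ is $M_1^o(s_1'|s_1a_1)\,M_2^o(s_2'|s_2a_2)$, where

$$M_i^o(s_i'|s_ia_i)=Z_{-i}(o_{-i}|s_ia_i)\,T_i(s_i'|s_ia_io_io_{-i}).$$

A *strategy* $\sigma_i$ assigns a distribution over $A_i$ to each history of the player's own states, own actions and public observations. A *stage strategy* is a map $\pi_i:S_i\to\Delta(A_i)$.

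It is convenient to leave belief updates unnormalized. Given $p$ and $\pi_1$, put

$$p^o(s_1')=\sum_{s_1,a_1}p(s_1)\,\pi_1(a_1|s_1)\,M_1^o(s_1'|s_1a_1),$$

and define $q^o$ from $q$ and $\pi_2$ likewise. With $\|\cdot\|$ denoting the $\ell_1$ norm, $\Pr[o]=\|p^o\|\,\|q^o\|$. If this is positive, the next joint belief is $b^o=(p^o/\|p^o\|,\;q^o/\|q^o\|)$.

We identify states with unit vectors and scalars with constant vectors. Let

$$L=\frac{\min R}{1-\gamma},\qquad U=\frac{\max R}{1-\gamma},\qquad \delta=\frac{U-L}{2}.$$

If the entries of a vector $v$ differ by at most $2\delta$, then centering $v$ shows that, for distributions $p$ and $p'$,

$$|v\cdot(p-p')|\le\delta\|p-p'\|.\tag{1}$$

## Value of PO-POSGs

Let $u(s_1,s_2;\sigma_1,\sigma_2)\in[L,U]$ be the expected discounted sum of rewards from the initial states $(s_1,s_2)$. Extend it bilinearly to $u(p,q;\sigma_1,\sigma_2)$ for nonnegative vectors $p,q$. The lower and upper values are $V^-=\sup_{\sigma_1}\inf_{\sigma_2}u$ and $V^+=\inf_{\sigma_2}\sup_{\sigma_1}u$. When they agree, their common value is $V^*$.

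**Definition 2.** A pair $(\alpha,\beta)\in\mathbb R^{S_2}\times\mathbb R_{\ge0}^{S_1}$ is *guaranteed* for player 1 if some strategy $\sigma_1$ satisfies

$$u(\beta,s_2;\sigma_1,\sigma_2)\ge\alpha(s_2)\qquad\text{for all }s_2\text{ and }\sigma_2.$$

For player 2, exchange the roles and reverse the inequality.

If $(\alpha_1,p)$ is guaranteed for player 1 and $(\alpha_2,q)$ for player 2, then by definition

$$\alpha_1\cdot q\le V^-[p,q]\le V^+[p,q]\le\alpha_2\cdot p.\tag{2}$$

The next lemma gives three ways to build guaranteed pairs. Here and below we treat player 1, as player 2 is symmetric.

**Lemma 1.**

*(a) Nonnegative linear combinations of guaranteed pairs are guaranteed.*

*(b) Fix $p\in\Delta(S_1)$ and $\pi_1$. If $(\alpha^o,p^o)$ is guaranteed for every $o$, then so is $(\alpha,p)$, where*

$$\alpha(s_2)=\min_{a_2}\Big[\sum_{s_1,a_1}p(s_1)\pi_1(a_1|s_1)R(s_1s_2a_1a_2)+\gamma\sum_{o,s_2'}M_2^o(s_2'|s_2a_2)\,\alpha^o(s_2')\Big].\tag{3}$$

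*(c) Let $\beta,p\in\Delta(S_1)$. The pair $(L,\beta)$ is guaranteed. If $(\alpha,\beta)$ is guaranteed, then so are $(\max(\alpha,L),\beta)$ and $(\alpha-c,p)$ for every $c\ge\delta\|p-\beta\|$.*

*Proof.* (a) Scaling needs no change of strategy, so consider a sum of pairs $(\alpha^k,\beta^k)$ guaranteed by strategies $\sigma^k$. For a history $h$ of player 1 that starts in $s$, let $r^k(h)$ be $\beta^k(s)$ times the probabilities that $\sigma^k$ gives to the actions in $h$. Put

$$\sigma(h)=\frac{\sum_k r^k(h)\,\sigma^k(h)}{\sum_k r^k(h)},$$

with an arbitrary choice if the denominator is zero. By induction on the length of $h$, the corresponding product for $\sum_k\beta^k$ and $\sigma$ is $\sum_k r^k(h)$. The weight of a finite play is this product times a factor determined by $\sigma_2$ and the transitions. Hence

$$u\Big(\sum_k\beta^k,s_2;\sigma,\sigma_2\Big)=\sum_k u(\beta^k,s_2;\sigma^k,\sigma_2)\ge\sum_k\alpha^k(s_2).$$

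(b) Player 1 plays $\pi_1$, sees $o$, and starts afresh with a strategy $\sigma_1^o$ that guarantees $(\alpha^o,p^o)$. Fix $\sigma_2$ and $s_2$, and condition on the first action $a_2$. After $o$, player 2 continues with some strategy $\sigma_2^o$, which does not depend on the states or the action of player 1. The expected payoff is therefore the bracket in (3) with $u(p^o,s_2';\sigma_1^o,\sigma_2^o)$ in place of $\alpha^o(s_2')$. This is at least $\alpha(s_2)$.

(c) Every strategy earns at least $L$. For the last pair, keep the strategy and apply (1) to $v=u(\cdot,s_2;\sigma_1,\sigma_2)$. □

## Algorithm

We first restate the bounds and the linear programs of HB in our notation. We then give the algorithm and prove the theorem.

### Approximating the value

The algorithm keeps a finite set $\Gamma_i$ of pairs $(\alpha,\beta)\in\mathbb R^{S_{-i}}\times\Delta(S_i)$ for each player. HB call them $\alpha\beta$-vectors. Let $C_i$ be the set of nonnegative linear combinations of $\Gamma_i$. The bounds and their *gap* are

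$$\underline V[p,q]=\max_{(\alpha,p)\in C_1}\alpha\cdot q,\qquad \overline V[p,q]=\min_{(\alpha,q)\in C_2}\alpha\cdot p,\qquad \hat V=\overline V-\underline V.$$

These formulas apply to all nonnegative $p,q$ and are homogeneous in each. Thus $\hat V[p^o,q^o]=\Pr[o]\,\hat V[b^o]$, read as zero when $\Pr[o]=0$.

The *envelope step* follows the insertion of a pair into $\Gamma_1$. It replaces the new $\alpha$ by $\max(\alpha,L)$ and then adds to $\Gamma_1$ the vertices of the polytope

$$\{(\alpha-c,\,p):\ (\alpha,\beta)\in\operatorname{conv}\Gamma_1,\ \ p\in\Delta(S_1),\ \ \delta\|p-\beta\|\le c\le2\delta\}.$$

In terms of the set $\Gamma_1$ before these vertices are added, the lower bound becomes

$$\underline V[p,q]=\max_{(\alpha,\beta)\in\operatorname{conv}\Gamma_1}\big(\alpha\cdot q-\delta\|p-\beta\|\big).\tag{4}$$

For $\Gamma_2$, the step uses $\min(\alpha,U)$ and $\alpha+c$.

### Computing updates via linear programming

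A *plan* of player 1 at $b=(p,q)$ is a tuple $\xi=(\pi_1,(\alpha^o)_o)$ with $(\alpha^o,p^o)\in C_1$ for every $o$. The *lower program* maximizes $\alpha\cdot q$ over plans, with $\alpha$ given by (3). This is program (16) of HB. Its objective equals $\min_{\pi_2}F(\xi,\pi_2)$, where

$$F(\xi,\pi_2)=R_{\pi_1\pi_2}+\gamma\sum_o\alpha^o\cdot q^o$$

and $R_{\pi_1\pi_2}$ is the expected reward of the current stage.

Plans form a polytope, and $F$ is affine in each argument. By linear programming duality, $\max_\xi\min_{\pi_2}F=\min_{\pi_2}\max_\xi F$. The program returns the vector $\alpha_1$ of an optimal plan and, as its dual solution, an optimal $\underline\pi_2$. That is,

$$F(\xi,\underline\pi_2)\le\alpha_1\cdot q\qquad\text{for every plan }\xi.\tag{5}$$

Symmetrically, the *upper program* returns $\alpha_2$ and $\overline\pi_1$.

### The algorithm

Fix $\epsilon>0$ and $0<\eta<(1-\gamma)\epsilon$. Define thresholds by

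$$\rho(0)=\epsilon,\qquad\gamma\rho(t+1)=\rho(t)-\eta.$$

These are the thresholds of HB, who write $\eta$ as $2\sqrt2(U-L)$ times a small radius. Since $\rho(t)=\frac{\eta}{1-\gamma}+\gamma^{-t}\big(\epsilon-\frac{\eta}{1-\gamma}\big)$, our upper limit on $\eta$ is exactly their requirement that $\rho$ be increasing and unbounded.

**Algorithm 1** (HSVI for PO-POSGs).

1. $\Gamma_1\leftarrow\{(L,s):s\in S_1\}$ and $\Gamma_2\leftarrow\{(U,s):s\in S_2\}$
2. **while** $\hat V[b^{\mathrm{init}}]>\epsilon$ **do** `explore`$(b^{\mathrm{init}},0)$
3. **procedure** `explore`$(b,t)$, where $b=(p,q)$
4. &emsp; **if** $\hat V[b]\le\rho(t)$ **then return**
5. &emsp; obtain $\overline\pi_1$ and $\underline\pi_2$ from the two programs at $b$
6. &emsp; under $(\overline\pi_1,\underline\pi_2)$, choose $o$ with $\Pr[o]>0$ maximizing $\Pr[o]\big(\hat V[b^o]-\rho(t+1)\big)$
7. &emsp; `explore`$(b^o,t+1)$
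8. &emsp; obtain $\alpha_1$ and $\alpha_2$ from the two programs at $b$
9. &emsp; add $(\alpha_1,p)$ to $\Gamma_1$ and $(\alpha_2,q)$ to $\Gamma_2$
10. &emsp; perform the envelope step

A *trial* is one call made on line 2. Ties may be broken arbitrarily. No step lowers $\underline V$ or raises $\overline V$, so the gap never increases.

We assume $L<U$, since otherwise the initial gap is zero. We also assume $\gamma>0$. For $\gamma=0$ one reads $\rho(1)=\infty$, and inequality (6) below shows that a single trial closes the gap.

**Lemma 2.** *All pairs in $C_1$ and $C_2$ are guaranteed. Before and after each trial, $\underline V$ and $\overline V$ are $\delta$-Lipschitz on joint beliefs.*

*Proof.* The first claim follows by induction from Lemma 1: part (a) passes from $\Gamma_i$ to $C_i$, part (b) covers line 9, and part (c) covers lines 1 and 10.

A new vector $\max(\alpha,L)$ is guaranteed, so its entries lie in $[L,U]$ and differ by at most $2\delta$. The latter property survives convex combinations and constant shifts. By (1), formula (4) is then a maximum of $\delta$-Lipschitz functions. The initial bounds are constant. □

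**Lemma 3.** *Every trial is finite and lowers the gap by more than $\eta$ at some joint belief.*

*Proof.* The trial is finite because $\hat V\le U-L$ and $\rho$ is unbounded. Let `explore`$(b,t)$ be its deepest call that gets past line 4. Such a call exists since $\rho(0)=\epsilon$. Then $\hat V[b]>\rho(t)$, and the call on line 7 returns at once. So lines 5 and 8 solve the same programs, and by the choice on line 6, $\hat V[b^o]\le\rho(t+1)$ for all $o$ with $\Pr[o]>0$.

Apply (5) to the plan made of $\overline\pi_1$ and the vectors $\alpha^o$ that attain $\underline V[p^o,q^o]$. Together with the symmetric statement, this gives

$$\alpha_1\cdot q\ge R_{\overline\pi_1\underline\pi_2}+\gamma\sum_o\underline V[p^o,q^o],\qquad \alpha_2\cdot p\le R_{\overline\pi_1\underline\pi_2}+\gamma\sum_o\overline V[p^o,q^o].$$

After line 9, the gap at $b$ is therefore at most

$$\alpha_2\cdot p-\alpha_1\cdot q\le\gamma\sum_o\Pr[o]\,\hat V[b^o],\tag{6}$$

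and the right side is at most $\gamma\rho(t+1)=\rho(t)-\eta$. □

**Theorem 1** (Theorem 3 of HB). *Algorithm 1 terminates. The value $V^*[b^{\mathrm{init}}]$ exists, and on termination*

$$\underline V[b^{\mathrm{init}}]\le V^*[b^{\mathrm{init}}]\le\overline V[b^{\mathrm{init}}]\le\underline V[b^{\mathrm{init}}]+\epsilon.$$

*Proof.* By Lemma 2 and (2), we always have $\underline V\le V^-\le V^+\le\overline V$.

Choose a finite set $N$ of joint beliefs such that every joint belief is within $\eta/(8\delta)$ of $N$. The decrease of $\hat V$ during a trial is a nonnegative $4\delta$-Lipschitz function. By Lemma 3 it exceeds $\eta$ somewhere, so it exceeds $\eta/2$ at a point of $N$. Thus $\sum_{b\in N}\hat V[b]$ starts at $2\delta|N|$, stays nonnegative, and falls by more than $\eta/2$ per trial. There are at most $4\delta|N|/\eta$ trials.

On termination, the gap at $b^{\mathrm{init}}$ is at most $\epsilon$. As $\epsilon$ was arbitrary, $V^-$ and $V^+$ agree there. □

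The strategies that guarantee the two final bounds are $\epsilon$-optimal. The structure of $V^*$, from which the original proof starts, now follows.

**Corollary 1.** *$V^*[p,q]$ exists at every joint belief. It is convex in $q$, concave in $p$, and $\delta$-Lipschitz.*

*Proof.* Theorem 1 applies to every initial belief and every $\epsilon$, so with (2) it gives

$$V^*[p,q]=\sup\{\alpha\cdot q:(\alpha,p)\text{ is guaranteed}\}.\tag{7}$$

This is convex in $q$, and it is concave in $p$ by Lemma 1(a). By (1), each function $u(\cdot,\cdot;\sigma_1,\sigma_2)$ is $\delta$-Lipschitz, and so is their sup-inf. □

### Implementation details

HB do not fix a construction of the envelope. They admit any pair that is *valid*, meaning for player 1 that $\alpha\cdot q\le V^*[\beta,q]$ for all $q\in\Delta(S_2)$. Our choice of construction, norm and constant loses no generality.

**Corollary 2.** *Theorem 1 remains true if line 10 is any step that adds finitely many valid pairs and leaves both bounds $K$-Lipschitz, for a fixed $K$ and a fixed norm.*

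*Proof.* The set $G_\beta=\{\alpha:(\alpha,\beta)\text{ is guaranteed}\}$ is convex and closed under lowering entries. A point outside its closure is therefore strictly separated from it by some $q\in\Delta(S_2)$. By (7), $(\alpha,\beta)$ is valid exactly when $\alpha$ lies in the closure of $G_\beta$.

The operations in Lemma 1(a) and (b) are continuous in the $\alpha$'s, so all stored pairs stay valid and $\underline V\le V^*\le\overline V$. Lemma 3 is unchanged. Since all norms are equivalent, the count of trials applies with a sufficiently fine set $N$. □

## A Counterexample without the Envelope

HB omit the envelope in their implementation and report convergence in practice. In exact arithmetic, convergence can fail.

**The game.** Let $\gamma=\epsilon=1/10$. Player 2 has one state and two actions, $\ell$ and $r$. His action is announced as $o_1$, and $o_2$ is constant. Player 1 has states $s_0,x,y,z$ and actions $a_x,a_y$, and starts in $s_0$. The rewards and next states at $s_0$ are:

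| | $\ell$ | $r$ |
|---|---|---|
| $a_x$ | $1$, go to $x$ | $0$, go to $z$ |
| $a_y$ | $0$, go to $y$ | $18$, go to $z$ |

The states $x,y,z$ are absorbing and pay $9,9,18$ per stage, so they are worth $10,10,20$. Here $L=0$ and $U=20$. The action $a_x$ earns a total of $2$ against both replies. We omit the trivial belief $q$ and write $p_\theta=(1-\theta)x+\theta y$.

**Theorem 2.** *On this game, Algorithm 1 without line 10 never terminates, however ties are broken.*

*Proof.* Stored pairs are still guaranteed, by Lemma 1. By induction, every vector in $\Gamma_2$ has $\alpha(z)=20$ and $\alpha(x)=\alpha(y)>10$. Hence $\overline V[p_\theta]=10+d$ for some $d\in(0,10]$ independent of $\theta$, and an update at any $p_\theta$ divides $d$ by 10.

At $s_0$, the probability $\theta$ that $\overline\pi_1$ gives to $a_y$ maximizes

$$\min(2+18\theta,\ 2+d/10-\theta).$$

The unique maximizer is $\theta=d/190$. Let $\theta_n$ be this number after $n-1$ trials.

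We show by induction that trial $n$ takes place and updates exactly the beliefs $s_0$ and $p_{\theta_n}$. Assume this for all $k<n$. Then $\theta_k\ge10\theta_n$ for $k<n$, and $\underline V[z]$ is still $0$. So every lower program at $s_0$, up to the present one, has value at most

$$\max_\theta\min(18\theta,\ 2-\theta)=36/19.$$

Since $\overline V[s_0]\ge2$, the gap at $s_0$ is at least $2/19>\epsilon$, and trial $n$ starts. Applying (5) to the plan that plays $a_y$ and has all $\alpha^o=0$ gives $\underline\pi_2(r)\le2/19$.

Consider a convex combination of stored beliefs that equals $p_{\theta_n}$. By its $y$-coordinate, the beliefs $p_{\theta_k}$ with $k<n$ have total weight at most $1/10$. Their pairs have $\alpha\le10$, and the remaining weight is on initial pairs, with $\alpha=0$. Thus $\underline V[p_{\theta_n}]\le1$ and $\hat V[p_{\theta_n}]\ge9$.

As $0<\rho(1)<1$, line 6 gives $\ell$ a score of at least $\frac{17}{19}\cdot8$, and gives $r$ at most $\frac2{19}\cdot20$. The trial therefore moves to $p_{\theta_n}$ and gets past line 4 there. All deeper beliefs also equal $p_{\theta_n}$, which completes the induction. □

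## Conclusions

The convergence theorem for HSVI in PO-POSGs follows from two facts: the stored vectors are guaranteed by strategies, and each trial removes a fixed amount from a bounded sum of gaps. The Bellman equation is not needed, and the existence and shape of the value become corollaries. The envelope step is needed for termination, since without it the search can approach a face of the belief simplex forever while neglecting another branch. It would be useful to identify classes of games in which this step can safely be skipped.
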